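# How Robust Is Shapley Symmetry? Random versus Adversarial Asymmetry in Social Influence

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen and Teng proved that in an independent cascade (IC) model with symmetric edge probabilities, every node has Shapley centrality exactly 1, whatever the network. We ask how much asymmetry it takes to break this *Shapley symmetry*. The answer depends on whether the asymmetries are coordinated.

(a) Take any $n$-node IC instance, and let an independent fair coin decide, for each pair of nodes, whether its two probabilities are swapped. Then every node's Shapley centrality has mean 1 and variance $O(\log\log n)$. With high probability, the largest centrality is $O(\log n\log\log n)$. Both bounds are attained on forests.

(b) Suppose instead that an adversary chooses the instance, with opposite probabilities within a factor $1-\varepsilon$ of each other, where $0<\varepsilon\le 1/2$. Then the largest possible centrality is $1+\Theta(\varepsilon n/\log(2+\varepsilon n))$, and the smallest is $1/(1+\Theta(\varepsilon n))$.

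The main technical result is an exponential moment bound for random orientations of arbitrary graphs. Its proof combines a reversal symmetry with Kraft's inequality on a depth-first search tree.

## 1 Introduction

A centrality measure for social influence should tell us who matters in a propagation process. Chen and Teng [4] proposed the Shapley value of the influence spread function for this purpose. They characterized this *Shapley centrality* by five axioms and gave an algorithm to estimate it.

They also found an unexpected property. In an IC model with $p_{x,y}=p_{y,x}$ for all pairs, every node has Shapley centrality 1. Hubs, bridges and leaves all receive the same score. They read this as a sign that the symmetric model is unrealistic, since two people rarely influence each other with exactly equal strength.

This reading raises a question that, to our knowledge, has not been studied:

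*How much asymmetry, and of what kind, is needed before Shapley centrality can single out a node?*

We first let the asymmetry be arbitrarily strong but uncoordinated. We keep the network and the two probabilities on each pair, and let a coin choose which direction receives the larger one. This covers random orientations of undirected graphs. It also covers the trivalency model [6] on an undirected network when the two directions are drawn independently.

In Section 3 we show that Shapley symmetry nearly survives. On every network, the largest centrality is $O(\log n\log\log n)$ with high probability, although in general a centrality can be of order $n$. The factor $\log\log n$ is necessary.

We then let the asymmetry be weak but coordinated. In Section 4 we determine the extreme centralities, up to constant factors, when opposite probabilities are within a factor $1-\varepsilon$. Any fixed $\varepsilon>0$ allows a node of centrality $\Theta(n/\log n)$.

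Together, the results show that:

- (a) near-uniform centrality does not require equal strengths, and a centrality far above $\log n\log\log n$ is evidence that the directions of influence are aligned;
- (b) against an adversary, all centralities stay at $1\pm o(1)$ exactly when $\varepsilon=o(1/n)$;
- (c) with random directions, $\varepsilon=o(1/(\log n\log\log n))$ already suffices.

The main text states the results and explains the ideas. Complete proofs are in the appendix.

### 1.1 Related Work

The closest result is the symmetry theorem of [4, Appendix B], which treats zero asymmetry. Later work extends Shapley centrality to distance-based measures [5], to groups [1], and to attribution within a given seed set [16]. These papers concern characterization and computation. Liu [13] shows that symmetric probabilities give symmetric activation probabilities at every time horizon.

He and Kempe [8] study the stability of influence maximization under perturbed probabilities. They observe that independent noise averages out of the expected spread. Our identity for the mean is of the same kind. Our main concern is how far an individual perturbed instance can be from that mean.

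McDiarmid [14] showed that a search in a randomly directed graph behaves like a search in undirected percolation. Linusson [11] derived correlation inequalities from this fact. Bernardi and Fang [2] give further equidistribution results, and Liu, Rolla and Shi [12] use such comparisons on bidirected graphs. This coupling gives the law of each reverse reachable set separately, and hence the mean of Shapley centrality. Fluctuations depend on the joint law of many overlapping reverse reachable sets, which the coupling does not preserve. We know of no earlier bound on these fluctuations.

We borrow four standard devices. Representing reciprocal set sizes by first elements in a random order goes back to [4] in this setting and is related to Cohen's size estimation [7]. We use the random-descent proof of Kraft's inequality. The averaging in Appendix A.5 follows Hoeffding's treatment of U-statistics [9]. The connectors in Appendix C use series-parallel amplification in the manner of Moore and Shannon [15].

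## 2 Influence, Centrality and Asymmetry

### 2.1 Shapley Centrality in the IC Model

An IC instance [10] on a set $V$ of $n\ge2$ nodes assigns a probability $p_{x,y}$ to each ordered pair of distinct nodes. Non-edges have probability 0. The *live-edge graph* $L$ contains each edge $(x,y)$ independently with probability $p_{x,y}$.

In a digraph $D$, let $\Gamma(D,S)$ be the set of nodes reachable from $S$, and let $\Gamma^-(D,S)$ be the set of nodes that reach $S$. Both contain $S$. We omit $D$ when it is clear. The *reverse reachable set* of $v$ is $R_v=\Gamma^-(v)$.

The Shapley centrality $\psi_u$ is the Shapley value of $u$ in the game $\sigma(S)=\mathbb E|\Gamma(L,S)|$. By [4, Lemma 1],

$$\psi_u=\mathbb E[X_u(L)],\qquad\text{where}\quad X_u(D)=\sum_{v\in V}\frac{\mathbb I\{u\in R_v\}}{|R_v|}.\tag{1}$$

### 2.2 Two Models of Asymmetry

**Definition 1 (Random Reorientation).** The *random reorientation* of an IC instance swaps $p_{x,y}$ and $p_{y,x}$ with probability $1/2$, independently for each unordered pair $\{x,y\}$.

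**Definition 2 (Near Symmetry).** An IC instance is *$\varepsilon$-symmetric* if $p_{x,y}\ge(1-\varepsilon)p_{y,x}$ for all $x\ne y$.

For example, take a star with $k$ leaves, in which each edge has probability 1 in one direction and 0 in the other. If $i$ edges point inward, the center has Shapley centrality $\frac1{i+1}+\frac{k-i}{i+2}$. This is $1+k/2$ when all edges point outward. After random reorientation it is typically close to 1, although the center still activates about $k/2$ nodes.

### 2.3 Orientations and Percolation

Call a random digraph *pair-independent* if the states of the unordered pairs are mutually independent. The two directions of one pair may be dependent.

**Fact 1 (Search Coupling, cf. [14]).** *Let $D$ be pair-independent and let $S_1\subseteq\dots\subseteq S_k$ be fixed. The joint law of $\Gamma(S_1),\dots,\Gamma(S_k)$ depends only on the marginals $\Pr((x,y)\in D)$. The same holds for $\Gamma^-$.*

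*Proof.* Search from $S_1$, testing only untested edges from a reached node to an unreached node. When none remains, add $S_2$ and continue in the same way. Once $(x,y)$ has been tested, $x$ is reached, so $(y,x)$ is never tested. Each test therefore concerns a new pair. ∎

A *mixed graph* $M$ is a simple undirected graph whose edges are labeled *two-way* or *one-way*. Its *random orientation* $D$ contains both directions of every two-way edge and one independent, uniformly chosen direction of every one-way edge. This is the random reorientation of an instance with probabilities in $\{0,1\}$.

The *percolation* $\omega$ on $M$ is the undirected graph that keeps every two-way edge and keeps each one-way edge independently with probability $1/2$. We call the node sets of its components *clusters*. Since $D$ and $\omega$ have the same marginals, Fact 1 applied to each $R_v$ gives

$$\mathbb E[X_u(D)]=\mathbb E[X_u(\omega)]=1.\tag{2}$$

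## 3 Random Asymmetry

Let $H_j=\sum_{i=1}^j1/i$, and put

$$\Lambda=\log_{6/5}(8H_n)=\Theta(\log\log n).$$

**Theorem 1 (Stability under Random Asymmetry).** *Consider an $n$-node IC instance and an integer $m\ge1$ with $|p_{x,y}-p_{y,x}|\le1/m$ for all pairs. (For $m=1$ this is no restriction.) In the random reorientation, every node $u$ satisfies:*

*(a) $\mathbb E[\psi_u]=1$;*

*(b) $\operatorname{Var}(\psi_u)\le10\Lambda/m$;*

*(c) for every $\delta>0$,*
$$\Pr(|\psi_u-1|\ge\delta)\le2\exp\left(-\frac{m\min(\delta,\delta^2)}{24\Lambda}\right).$$

*In particular, let $\beta=24\Lambda\ln(2n^2)/m$. With probability at least $1-1/n$, all nodes satisfy $|\psi_u-1|\le\max(\beta,\sqrt\beta)$.*

The theorem also holds when the pairs $(p_{x,y},p_{y,x})$ are drawn independently, each from a law that is invariant under swapping and respects the bound $1/m$. To see this, condition on the unordered values. Thus it applies with $m=10$ when each direction of each edge is drawn independently from the trivalency values $\{0.1,0.01,0.001\}$. With $m=1$ it applies to the values $X_u(L)$ in a single live-edge graph of a symmetric instance.

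For $m=1$, the variance and the maximum have the best possible order.

**Theorem 2 (Tightness).** *There is a constant $c>0$ such that, for all large $n$, each of the following holds for the random reorientation of some $n$-node instance on a forest with probabilities in $\{0,1\}$:*

*(a) some node has $\operatorname{Var}(\psi_u)\ge c\log\log n$;*

*(b) with probability $1-o(1)$, some node has $\psi_u\ge c\log n\log\log n$.*

Theorem 1 follows by averaging from the next lemma.

**Lemma 1 (Exponential Moment).** *Let $D$ be the random orientation of an $n$-node mixed graph, and let $X=X_u(D)$. Then $\operatorname{Var}(X)\le10\Lambda$, and*
$$\mathbb E\,e^{t(X-1)}\le e^{6\Lambda t^2}\qquad\text{for }|t|\le 1/(10\Lambda).$$

We outline the proof. List the nodes in random order. Call $z$ a *record* if $u$ reaches $z$ and no earlier node does. Then $X$ is the expected number of records. We need to bound how many earlier records can accompany a given record $z$.

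Consider the nodes that lie on walks from $u$ to $z$. Given this set, the rest of the graph can be represented by percolation clusters. Each adjacent cluster points toward the set or away from it, with equal probability. A cluster that contains an earlier node must point away, or else $z$ is not a record. So each cluster that could lead to an earlier record costs a factor $1/2$.

There are many candidates for $z$, and a union bound over them would give $\log n$ in place of $\Lambda$. However, the adjacent clusters can be realized as subtrees of a single depth-first search tree. Kraft's inequality then bounds the total weight of the candidates in position $j$ by $1/j$. Summing over positions gives $H_n$, so the effective number of such clusters is $O(\log H_n)$. An induction over the positions turns this into an exponential moment bound.

For Theorem 2, we build a tree in which the number of records behaves like a critical branching process run for about $\log_2\log_2 n$ generations.

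## 4 Adversarial Asymmetry

### 4.1 The Extreme Centralities

Let $\Psi^+(n,\varepsilon)$ and $\Psi^-(n,\varepsilon)$ be the largest and smallest Shapley centrality in any $\varepsilon$-symmetric instance with $n$ nodes.

**Theorem 3 (Range under Near Symmetry).** *For $n\ge2$ and $0<\varepsilon\le1/2$, with absolute implied constants,*
$$\Psi^+(n,\varepsilon)=1+\Theta\left(\frac{\varepsilon n}{\log(2+\varepsilon n)}\right),\qquad \frac1{\Psi^-(n,\varepsilon)}=1+\Theta(\varepsilon n).$$

The general bounds come from moving the root of a reverse reachable set. For a set of size $s$, this changes its probability by a factor of at most $e^{2\varepsilon s}$. Large sets contribute little because of the denominator in (1).

The construction for $\Psi^+$ is a binary tree whose edges are replaced by paths of length about $2/\varepsilon$. Influence travels down the whole tree, while reverse reachable sets stay small. This construction uses edges of probability 1, but nearly the same effect occurs without them.

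**Proposition 1 (Small Probabilities).** *Fix $p\in(0,1)$ and $\varepsilon\in(0,1/2]$. There are arbitrarily large $\varepsilon$-symmetric instances, with all nonzero probabilities in $\{p,(1-\varepsilon)p\}$, in which some node has centrality at least $n/(\log n\,(\log\log n)^{O(1)})$.*

### 4.2 Random versus Adversarial Asymmetry

We can now compare the two models on the same class of instances.

**Corollary 1 (Tolerance of Shapley Symmetry).** *Let $\varepsilon=\varepsilon(n)\in(0,1/2]$, and consider $\varepsilon$-symmetric instances with $n\to\infty$.*

*(a) All centralities in all such instances are $1\pm o(1)$ if and only if $\varepsilon=o(1/n)$.*

*(b) If $\varepsilon=o(1/(\log n\log\log n))$, then after random reorientation of any such instance, all centralities are $1\pm o(1)$ with probability at least $1-1/n$.*

*(c) If $\varepsilon\ge4/\log_2n$, the conclusion of (b) fails for some instances.*

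## 5 Conclusion and Future Work

Shapley symmetry is fragile under coordinated asymmetry and stable under random asymmetry. For a fixed $\varepsilon$, an adversary can create a centrality of order $n/\log n$. With random directions and unrestricted strengths, the worst network gives a maximum of order $\log n\log\log n$.

We have not determined the optimal form of Theorem 1 for large $m$. In particular, Corollary 1(b) and (c) leave a gap of a factor $\log\log n$. It would also be interesting to find the exact analogue of Theorem 3 when probabilities are bounded away from 1 and $\varepsilon$ tends to 0.

## References

[1] R. Becker, G. D'Angelo, and H. Gilbert. Maximizing influence-based group Shapley centrality. arXiv:2003.07966, 2020.

[2] O. Bernardi and J. J. Fang. Subgraphs versus orientations: infinite families of equidistributions. arXiv:2605.16028, 2026.

[3] T. E. Harris. *The Theory of Branching Processes*. Springer, 1963.

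[4] W. Chen and S.-H. Teng. Interplay between social influence and network centrality: a comparative study on Shapley centrality and single-node-influence centrality. In *WWW*, 2017. arXiv:1602.03780.

[5] W. Chen, S.-H. Teng, and H. Zhang. A systematic framework and characterization of influence-based network centrality. arXiv:1810.09981, 2018.

[6] W. Chen, C. Wang, and Y. Wang. Scalable influence maximization for prevalent viral marketing in large-scale social networks. In *KDD*, 2010.

[7] E. Cohen. Size-estimation framework with applications to transitive closure and reachability. *J. Comput. Syst. Sci.*, 55:441–453, 1997.

[8] X. He and D. Kempe. Stability of influence maximization. arXiv:1501.04579, 2015.

[9] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58:13–30, 1963.

[10] D. Kempe, J. Kleinberg, and É. Tardos. Maximizing the spread of influence through a social network. In *KDD*, 2003.

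[11] S. Linusson. A note on correlations in randomly oriented graphs. arXiv:0905.2881, 2009.

[12] Y. Liu, L. T. Rolla, and Y. Shi. Percolation on bidirected graphs. arXiv:2610.28762, 2026.

[13] P. Liu. From local to global symmetry: activation dynamics in the independent cascade model on undirected graphs. arXiv:2409.04483, 2024.

[14] C. McDiarmid. General percolation and random graphs. *Adv. Appl. Probab.*, 13:40–60, 1981.

[15] E. F. Moore and C. E. Shannon. Reliable circuits using less reliable relays. *J. Franklin Inst.*, 262:191–208, 1956.

[16] F. Shen, A. Gilad, and S. Roy. Efficient Shapley-based influence attribution in social networks. In *KDD*, 2026. arXiv:2605.28086.

## Appendix A. Proof of Theorem 1

In A.1–A.3, fix a mixed graph $M$ on $V$, a source set $O\subseteq V$ and a target set $T\subseteq V$. Let $D$ be the random orientation and $\omega$ the percolation. Let $N(O,T)$ be the number of clusters of $\omega$ that meet both $O$ and $T$. Every depth-first search (DFS) scans neighbors according to one fixed numbering of the nodes.

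We use the following standard property. Given the clusters that meet a fixed set, the percolation on the remaining nodes has its original law.

### A.1 Intervals and Branches

The *interval* of a node $z$ is
$$A(O,z)=\Gamma(O)\cap R_z.$$
It is nonempty exactly when it contains $z$.

Suppose it is nonempty, and run a DFS from $z$ along reversed edges. The resulting tree spans $R_z$, and the parent of a node in the interval is again in the interval. Hence $R_z\setminus A(O,z)$ splits into maximal subtrees. We call their node sets the *in-branches*. Given $D$, let $\omega'$ be a newly drawn percolation on $M[V\setminus R_z]$.

For a fixed set $A\ni z$, put $W=V\setminus A$ and define:

- $I$, the set of nodes of $W$ with an edge of $D$ into $A$;
- $J$, the set of nodes of $W$ with an edge of $D$ from $A$;
- $F_A$, the event that within $D[A]$ every node is reachable from $O\cap A$ and reaches $z$;
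- $\omega_W$, a percolation on $M[W]$ independent of $D$;
- $G_A$, the event that no cluster of $\omega_W$ meets both $I$ and $O\cup J$.

**Lemma 2 (Branches as Clusters).** *For every function $f$,*
$$\begin{aligned}&\mathbb E\big[\mathbb I\{A(O,z)=A\}\,f(J,\ \text{in-branches},\ \text{clusters of }\omega')\big]\\&\quad=\mathbb E\big[\mathbb I\{F_A\cap G_A\}\,f(J,\ \text{clusters of }\omega_W\text{ meeting }I,\ \text{other clusters of }\omega_W)\big].\end{aligned}$$

*Proof.* Let $B=\Gamma^-(D[W],I)$. We claim that $A(O,z)=A$ if and only if $F_A$ holds and $B\cap(O\cup J)=\emptyset$.

Suppose $A(O,z)=A$. Every walk from $O$ to $z$ stays in $A$, which gives $F_A$. A node of $B\cap(O\cup J)$ would lie on such a walk, so there is none. Conversely, $F_A$ gives $A\subseteq A(O,z)$. If a walk from $O$ to $z$ visited $W$, a maximal segment inside $W$ would start in $O\cup J$ and end in $I$. Its first node would lie in $B\cap(O\cup J)$. This proves the claim.

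On this event, $R_z=A\cup B$. Since $B\cap J=\emptyset$, the backward DFS never follows an edge from $W$ into $A$. The order in which it scans the edges entering $A$ is therefore determined by the edges that touch $A$. These edges thus determine an ordering $y_1,y_2,\dots$ of $I$, and the in-branches are the nonempty sets among
$$\Gamma^-(D[W],\{y_1,\dots,y_i\})\setminus\Gamma^-(D[W],\{y_1,\dots,y_{i-1}\}).$$

Condition on the edges that touch $A$, with $F_A$ holding. By Fact 1, the displayed nonempty sets are jointly distributed as the clusters of $\omega_W$ that meet $I$. Their union is $B$, so the condition $B\cap(O\cup J)=\emptyset$ becomes $G_A$. A new percolation on $W\setminus B$ supplies the other clusters. ∎

### A.2 Reversing Clusters

For $z\in T$, let $\nu^-(O,z)$ be the number of in-branches that meet $T$. Define
$$\xi_z=\mathbb I\{z\in\Gamma(O),\ R_z\cap T=\{z\}\},\qquad g(O,z)=\mathbb I\{A(O,z)\cap T=\{z\}\}\,2^{-\nu^-(O,z)}.$$

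Among the clusters of $\omega'$ that meet $T$, let $N_z^{\rm old}$ count those that meet $O$. Let $N_z^{\rm new}$ count those that miss $O$ and receive an edge of $D$ from $A(O,z)$.

**Lemma 3 (Reversal Identity).** *For $z\in T$ and $a\ge1$,*
$$\mathbb E\big[\xi_z\,a^{N_z^{\rm old}}(3/2)^{N_z^{\rm new}}\big]=\mathbb E\big[g(O,z)\,a^{N_z^{\rm old}}\big].$$

*Proof.* Both integrands vanish unless $A(O,z)\cap T=\{z\}$. Fix a set $A$ with $A\cap T=\{z\}$, and apply Lemma 2 to its contribution on each side.

On $G_A$, no cluster meeting $O$ meets $I$. So $N_z^{\rm old}$ becomes the number of clusters of $\omega_W$ that meet both $O$ and $T$, which depends only on $\omega_W$. Let $Q_1,\dots,Q_k$ be the clusters that meet $T$, miss $O$, and are adjacent to $A$ in $M$.

Condition on $\omega_W$, $F_A$ and $G_A$. The event $G_A$ imposes a separate constraint on the edges between $A$ and each cluster. For $Q_i$, it says that these edges all point only toward $A$, or all point only away from $A$. The two cases are equally likely, independently over $i$.

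We have $\xi_z=1$ exactly when all $k$ clusters point away, and then $N_z^{\rm new}=k$. So $\xi_z(3/2)^{N_z^{\rm new}}$ has conditional mean $(3/4)^k$. Also, $\nu^-(O,z)$ is the number of the $Q_i$ that point toward $A$. So $2^{-\nu^-(O,z)}$ has conditional mean $(3/4)^k$ as well. Summing over $A$ proves the lemma. ∎

### A.3 A Kraft Inequality

**Lemma 4 (Kraft Inequality for Clusters).** *For every set $C$ that meets both $O$ and $T$,*
$$\sum_{z\in T}\mathbb E\big[g(O,z)\,\mathbb I\{R_z=C\}\big]\le\Pr(C\text{ is a cluster of }\omega).$$
*For all other sets $C$, the left side is 0.*

*Proof.* The last statement follows from the definition of $g$. We prove the inequality in four steps.

*Step 1: restrict to $C$.* For $z\in C$, the event $R_z=C$ says that no edge enters $C$ and that all of $C$ reaches $z$ within $D[C]$. The first condition is independent of $D[C]$. Its probability equals the probability that no edge of $\omega$ leaves $C$. When it holds, $g(O,z)$ can be computed inside $D[C]$. We may therefore assume $V=C$, and it remains to show
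$$\sum_{z\in T}\mathbb E\big[g(O,z)\,\mathbb I\{R_z=V\}\big]\le\Pr(\omega\text{ is connected}).\tag{3}$$

*Step 2: pass to one source.* Fix $o\in O$. Suppose that $R_z=V$ and $A(O,z)\cap T=\{z\}$. Then $z\in A(o,z)\subseteq A(O,z)$, so $A(o,z)\cap T=\{z\}$.

The in-branches for $o$ and for $O$ are subtrees of the same DFS tree. An in-branch for $o$ that meets $T$ contains a node of $T$ outside $A(O,z)$. It therefore contains an in-branch for $O$ that meets $T$. Hence $\nu^-(o,z)\le\nu^-(O,z)$, and $g(O,z)\le g(o,z)$. So we may take $O=\{o\}$.

*Step 3: turn in-branches into out-branches.* When $\Gamma(o)=V$, the forward DFS tree from $o$ spans $V$. Call its maximal subtrees outside $A(o,z)$ the *out-branches*, and let $\nu^+(z)$ count those that meet $T$.

Fix $A\ni o,z$, and let $k$ be the number of clusters of $\omega_W$ that meet $T$. In Lemma 2, the condition $R_z=V$ says that every cluster meets $I$. Together with $G_A$, this is equivalent to $J=\emptyset$ and every cluster being adjacent to $A$. Therefore
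$$\begin{aligned}&\mathbb E\big[\mathbb I\{A(o,z)=A,\ R_z=V\}\,2^{-\nu^-(o,z)}\big]\\&\quad=\Pr(F_A)\,\Pr(J=\emptyset)\;\mathbb E\big[\mathbb I\{\text{every cluster of }\omega_W\text{ is adjacent to }A\}\,2^{-k}\big].\end{aligned}$$

Apply the same formula to the reverse of $D$, with the roles of $o$ and $z$ exchanged. The event $F_A$ is unchanged, and $\Pr(I=\emptyset)=\Pr(J=\emptyset)$. So the same product equals
$$\mathbb E\big[\mathbb I\{A(o,z)=A,\ \Gamma(o)=V\}\,2^{-\nu^+(z)}\big].$$
Summing over $z$ and over $A$ with $A\cap T=\{z\}$, the left side of (3) becomes
$$\mathbb E\Big[\mathbb I\{\Gamma(o)=V\}\sum_{z\in T}\mathbb I\{A(o,z)\cap T=\{z\}\}\,2^{-\nu^+(z)}\Big].\tag{4}$$

*Step 4: descend the tree.* Fix $D$ with $\Gamma(o)=V$, and start at the root of the forward DFS tree. Stop on reaching a node of $T$. Otherwise, move to a uniformly random child among those whose subtree meets $T$.

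Suppose $A(o,z)\cap T=\{z\}$. The tree path to $z$ lies in $A(o,z)$, so it contains no other node of $T$. If the descent has $d_1,d_2,\dots$ choices along this path, it stops at $z$ with probability
$$\prod_i\frac1{d_i}\ge2^{-\sum_i(d_i-1)}.$$

The $\sum_i(d_i-1)$ subtrees that it passes over are disjoint. Each hangs from a node of $A(o,z)$ and contains a node of $T$ outside $A(o,z)$. Each therefore contains an out-branch that meets $T$. Thus $\sum_i(d_i-1)\le\nu^+(z)$.

The stopping probabilities sum to 1, so the inner sum in (4) is at most 1. Finally, $\Pr(\Gamma(o)=V)=\Pr(\omega\text{ is connected})$ by Fact 1. ∎

**Lemma 5 (Few New Clusters).** *For $a\ge1$ and $N=N(O,T)$,*
$$\sum_{z\in T}\mathbb E\big[\xi_z\,a^{N_z^{\rm old}}(3/2)^{N_z^{\rm new}}\big]\le\mathbb E[Na^{N-1}].$$

*Proof.* Let $C$ meet both $O$ and $T$. Given any $D$ with $R_z=C$, the variable $N_z^{\rm old}$ has the law of $N-1$ conditioned on $C$ being a cluster. By Lemmas 3 and 4, the left side is at most
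$$\sum_{C\text{ meeting }O\text{ and }T}\mathbb E\big[\mathbb I\{C\text{ is a cluster}\}\,a^{N-1}\big]=\mathbb E[Na^{N-1}].\qquad∎$$

### A.4 Counting Records

Fix $n$ and $0\le\theta\le1/(5\Lambda)$. Note that $\Lambda>11$. Define
$$\gamma=1+4\Lambda\theta,\qquad\eta=\theta/H_n,\qquad a_j=1+\theta\gamma+\theta\eta H_j\quad(0\le j\le n).$$
Then
$$1+\theta\gamma\le a_j\le1+\theta+5\Lambda\theta^2\le1+2\theta.\tag{5}$$

We also have, for every integer $k\ge0$,
$$(1+2\theta)^k\le\gamma+\eta\,(3/2)^k.\tag{6}$$
For $k\le\Lambda$, the left side is at most $e^{2\Lambda\theta}\le\gamma$. For $k>\Lambda$, convexity of $(1+x)^k$ on $[0,1/4]$ gives
$$(1+2\theta)^k\le1+8\theta(5/4)^k\le1+8\theta(5/6)^\Lambda(3/2)^k=1+\eta(3/2)^k.$$

Let $z_1,\dots,z_j$ be a uniformly random sequence of distinct nodes, independent of $D$ and $\omega$. Put $T_i=\{z_1,\dots,z_i\}$. Call $z_i$ a *record* if $z_i\in\Gamma(O)$ and $R_{z_i}\cap T_{i-1}=\emptyset$. Let $Y_j$ be the number of records in $T_j$.

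**Lemma 6 (Records versus Clusters).** *Let $0\le j\le n$. For every mixed graph with at least $j$ nodes and every source set $O$,*
$$\mathbb E(1+\theta)^{Y_j}\le\mathbb E\big[a_j^{N(O,T_j)}\big].$$

*Proof.* We use induction on $j$, for all graphs and source sets at once. For $j=0$, both sides are 1.

Let $j\ge1$. Put $a=a_{j-1}$, $z=z_j$, $T=T_j$ and $N=N(O,T_j)$. The node $z$ is a record exactly when $\xi_z=1$. Hence
$$\mathbb E(1+\theta)^{Y_j}=\mathbb E(1+\theta)^{Y_{j-1}}+\theta\,\mathbb E\big[\xi_z(1+\theta)^{Y_{j-1}}\big].\tag{7}$$
By induction, the first term is at most $\mathbb E[a^{N(O,T_{j-1})}]$.

For the second term, condition on $z$, on $R_z=S$, on all edges that touch $S$, and on $\xi_z=1$. The graph $D[V\setminus S]$ is still a random orientation. The sequence $z_1,\dots,z_{j-1}$ is independent of it and uniform in $V\setminus S$.

Let $O'$ consist of $O\setminus S$ and the nodes outside $S$ that receive an edge from $A(O,z)$. Every record in $T_{j-1}$ is also a record in $D[V\setminus S]$ for the source set $O'$. Indeed, if a path from $O$ to that record visits $S$, its last node in $S$ lies in $A(O,z)$. Also, deleting $S$ can only shrink reverse reachable sets.

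Apply the induction hypothesis to $M[V\setminus S]$ and $O'$, and then use (5) and (6):
$$\begin{aligned}\mathbb E\big[\xi_z(1+\theta)^{Y_{j-1}}\big]&\le\mathbb E\big[\xi_z\,a^{N_z^{\rm old}+N_z^{\rm new}}\big]\\&\le\gamma\,\mathbb E\big[\xi_z\,a^{N_z^{\rm old}}\big]+\eta\,\mathbb E\big[\xi_z\,a^{N_z^{\rm old}}(3/2)^{N_z^{\rm new}}\big].\end{aligned}\tag{8}$$

Let $\chi=N-N(O,T_{j-1})$. This is the indicator that the cluster of $z$ meets $O$ and misses $T_{j-1}$. Since $R_z$ has the law of that cluster,
$$\mathbb E\big[\xi_z\,a^{N_z^{\rm old}}\big]=\mathbb E\big[\chi\,a^{N(O,T_{j-1})}\big].$$

Given $T_j$, the node $z$ is uniform in $T_j$. By Lemma 5, the last expectation in (8) is therefore at most $\mathbb E[Na^{N-1}]/j$. Substituting into (7) and using $1+\theta\gamma\le a$, we get
$$\begin{aligned}\mathbb E(1+\theta)^{Y_j}&\le\mathbb E\big[(1+\theta\gamma\chi)\,a^{N(O,T_{j-1})}\big]+\frac{\theta\eta}{j}\,\mathbb E[Na^{N-1}]\\&\le\mathbb E\Big[a^N+\frac{\theta\eta}{j}Na^{N-1}\Big]\le\mathbb E\Big[\Big(a+\frac{\theta\eta}{j}\Big)^N\Big]=\mathbb E[a_j^N].\qquad∎\end{aligned}$$

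*Proof of Lemma 1.* Take $O=\{u\}$ and $j=n$, and write $Y=Y_n$. Then $N(O,T_n)=1$, so Lemma 6 and (5) give
$$\mathbb E(1+\theta)^Y\le1+\theta+5\Lambda\theta^2\qquad\text{for }0\le\theta\le1/(5\Lambda).\tag{9}$$

Given $D$, a node $v$ comes first in $R_v$ with probability $1/|R_v|$. Hence $X=\mathbb E[Y\mid D]$, and $\mathbb E[Y]=1$ by (2). Since $(1+\theta)^Y\ge1+\theta Y+\theta^2\binom Y2$, inequality (9) gives
$$\operatorname{Var}(X)\le\operatorname{Var}(Y)=\mathbb E[Y(Y-1)]\le10\Lambda.$$

Let $0\le t\le1/(10\Lambda)$ and $\theta=e^t-1$. Then $\theta\le t+t^2\le1.01\,t$. Jensen's inequality and (9) give
$$\mathbb E e^{tX}\le\mathbb E e^{tY}\le1+t+6\Lambda t^2.$$
Since $X\ge0$, we also have
$$\mathbb E e^{-tX}\le1-t+\tfrac12t^2\,\mathbb E[X^2]\le1-t+6\Lambda t^2.$$
The lemma follows from $1+x\le e^x$. ∎

### A.5 From Orientations to IC Instances

*Proof of Theorem 1.* For each unordered pair $e$, write its two probabilities as $q_e$ and $q_e+\Delta_e$, where $0\le\Delta_e\le1/m$. Let $s_e$ be the uniformly random direction that receives $q_e+\Delta_e$.

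Draw independent uniform variables $U_e\in[0,1)$, and put $U_{e,i}=(U_e+i/m)\bmod1$ for $1\le i\le m$. Define a mixed graph $M_i$ in which $e$ is:

- one-way if $U_{e,i}<\Delta_e$;
- two-way if $\Delta_e\le U_{e,i}<\Delta_e+q_e$;
- absent otherwise.

Let $D_i$ be $M_i$ with its one-way edges directed according to $s$.

Given $s$, each $D_i$ is pair-independent and has the marginals of the reoriented instance. By (1) and Fact 1,
$$\psi_u=\mathbb E\Big[\frac1m\sum_{i=1}^mX_u(D_i)\ \Big|\ s\Big].$$

Given $U$, each pair is one-way in at most one $M_i$. So $D_1,\dots,D_m$ are then independent random orientations. Equation (2) gives (a). Jensen's inequality and Lemma 1 give (b), and also
$$\mathbb E\,e^{mt(\psi_u-1)}\le e^{6m\Lambda t^2}\qquad\text{for }|t|\le1/(10\Lambda).$$
Markov's inequality with $t=\pm\min(\delta,1)/(12\Lambda)$ gives (c). The final statement is a union bound over the nodes. ∎

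## Appendix B. Proof of Theorem 2

### B.1 The Construction

Fix $h\ge1$. For $0\le i<2^h$, let *block* $i$ be a path of $2^i$ nodes joined by two-way edges. Choose a root in each block.

We join the blocks recursively. The tree on a range of $2^j$ consecutive blocks consists of the trees on its lower and upper halves, with a *link* between their roots. Its root is the root of the lower half. Let $u$ be the root of the whole tree, which has $2^{2^h}-1$ nodes.

For now, let each direction of each link be present independently with probability $1/2$. Call a block *good* if it is reachable from the root and is not reachable from any block of larger index. Let $Z_h$ be the number of good blocks.

Every node $v$ of a good block $i$ has $|R_v|\le2^{i+1}-1$. Hence
$$X_u\ge Z_h/2.\tag{10}$$

**Lemma 7 (Critical Branching).** *$\mathbb E[Z_h^2]=1+h/2$. Moreover, $\Pr(Z_h\ge h^2/2)\ge c_0^h$ for an absolute constant $c_0\in(0,1)$.*

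*Proof.* A block in the upper half is good exactly when it is good within that half and the link is present from the lower root to the upper root. A block in the lower half is good exactly when it is good within that half and the opposite direction is absent. Therefore
$$Z_h=B'Z'_{h-1}+B''Z''_{h-1},$$
where $B',B''$ are fair bits and all four variables are independent.

So $Z_h$ is distributed as generation $h$ of a Galton–Watson process with one ancestor and offspring law $\mathrm{Bin}(2,1/2)$. This law has mean 1 and variance $1/2$, which gives the second moment (see [3]).

Put $b_t=1+t(t+1)/2$. If generation $t$ has at least $b_t$ members, then the next generation has at least $b_{t+1}$ members with probability at least
$$\Pr\big(\mathrm{Bin}(2b_t,1/2)\ge b_t+t+1\big).$$
This is positive for every $t\ge0$, because $t+1\le b_t$. By the central limit theorem it tends to $\Pr(\mathcal N(0,1)\ge2)$. Its infimum $c_0$ is thus positive. Since $b_0=1$ and $b_h\ge h^2/2$, the lemma follows. ∎

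### B.2 The Lower Bounds

Take $h=\lfloor\log_2\log_2n\rfloor-2$, so the tree has at most $n^{1/4}$ nodes. Conditioned on the number of directions present on each link, the construction is the random orientation of a fixed mixed forest. We add isolated nodes as needed to reach $n$ nodes.

*Part (a).* By (10) and Lemma 7, $\mathbb E[X_u^2]\ge h/8$. Some fixed mixed forest therefore has $\mathbb E[X_u^2]\ge h/8$. By (2), its variance is at least $h/8-1$.

*Part (b).* Let $d=\lfloor\ln n/(4h\ln(4/c_0))\rfloor$. Join a new center by links to the roots of $d$ independent copies of the tree. Consider the event that all $d$ new links point only away from the center and every copy has at least $h^2/2$ good blocks. Its probability is at least
$$(c_0^h/4)^d\ge(c_0/4)^{hd}\ge n^{-1/4}.$$

On this event, the reverse reachable set of a node in a good block gains only the center. Each good block still contributes at least $1/2$, so the center has centrality at least $dh^2/4=\Omega(\log n\log\log n)$.

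Fix the numbers of directions on the links so that this event keeps probability at least $n^{-1/4}$. For large $n$, the resulting mixed forest has at most $\sqrt n$ nodes. Take $\lfloor\sqrt n\rfloor$ disjoint copies. The event fails in all of them with probability at most $\exp(-\lfloor\sqrt n\rfloor n^{-1/4})=o(1)$. ∎

## Appendix C. Proofs on Adversarial Asymmetry

Throughout, $\lambda=\varepsilon n$. We use $1-\varepsilon\ge e^{-2\varepsilon}$ for $\varepsilon\le1/2$.

### C.1 Bounds for All Nearly Symmetric Instances

Fix an $\varepsilon$-symmetric instance. Let $\omega^+$ and $\omega^-$ be undirected random graphs that contain each pair independently, with the larger and the smaller of its two probabilities respectively.

We can obtain $\omega^-$ from $\omega^+$ by deleting each edge independently with probability at most $\varepsilon$. Hence, for any family $\mathcal T$ of trees with $k$ edges,
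$$\Pr(\omega^-\text{ contains a tree of }\mathcal T)\ge e^{-2\varepsilon k}\Pr(\omega^+\text{ contains a tree of }\mathcal T).\tag{11}$$

**Lemma 8 (Moving the Root).** *For $u,v\in S$, we have $\Pr(R_v=S)\le e^{2\varepsilon|S|}\Pr(R_u=S)$.*

*Proof.* We have
$$\Pr(R_v=S)=\Pr(\text{no live edge enters }S)\cdot\Pr(\text{all of }S\text{ reaches }v\text{ in }L[S]).$$
The first factor does not depend on $v$. By monotonicity and Fact 1, the second lies between the probabilities that $\omega^-[S]$ and $\omega^+[S]$ are connected. Apply (11) to the spanning trees of $S$. ∎

By (1),
$$\psi_u=\sum_{S\ni u}\frac1{|S|}\sum_{v\in S}\Pr(R_v=S).$$
For any $s>0$, the terms with $|S|>s$ sum to at most $n/s$. Lemma 8 therefore gives
$$\mathbb E\big[e^{-2\varepsilon|R_u|}\big]\le\psi_u\le\min\big(e^{2\lambda},\ e^{2\varepsilon s}+n/s\big).\tag{12}$$

If $\lambda\le12$, this shows that $\psi_u$ and $1/\psi_u$ are both at most $1+O(\lambda)$.

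Now let $\lambda>12$. Taking $s=\ln\lambda/(4\varepsilon)$ gives
$$\psi_u\le\sqrt\lambda+4\lambda/\ln\lambda=O(\lambda/\log\lambda).$$

For the lower bound, let $k=\lceil1/\varepsilon\rceil$. If $\Pr(|R_u|<k)\ge1/2$, then (12) gives $\psi_u\ge e^{-2}/2$.

Otherwise, by monotonicity and Fact 1, the component of $u$ in $\omega^+$ has at least $k$ nodes with probability at least $1/2$. Apply (11) to the trees with $k-1$ edges that contain $u$. The component of $u$ in $\omega^-$ then has at least $k$ nodes with probability at least $e^{-2}/2$. The same follows for $\Gamma(L,u)$. Thus
$$\psi_u\ge\frac{\mathbb E|\Gamma(L,u)|}{n}\ge\frac{e^{-2}}{2\lambda}.$$
In both cases $1/\psi_u=O(\lambda)$.

### C.2 Matching Constructions

**The path.** On nodes $1,\dots,n$, set $p_{i,i+1}=1$ and $p_{i+1,i}=1-\varepsilon$. Node $n$ lies in $R_v$ with probability $(1-\varepsilon)^{n-v}$, and in that case $|R_v|=n$. So
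$$\psi_n=\frac1n\sum_{i=0}^{n-1}(1-\varepsilon)^i=\frac{1-(1-\varepsilon)^n}{\varepsilon n}.\tag{13}$$
This is at most $1/\lambda$. At least half of the indices satisfy $i\ge n/4$, so it is also at most $(1+e^{-\lambda/4})/2$. Hence $1/\psi_n=1+\Omega(\lambda)$.

Node 1 lies in every $R_v$, so $X_1\ge1$ always. If some edge $(i+1,i)$ with $i\le n/2$ is not live, then the first $i$ nodes contribute at least 1 and the others at least $1/2$. Since $\lfloor n/2\rfloor\ge n/3$,
$$\psi_1\ge1+\tfrac12(1-e^{-\lambda/3}).\tag{14}$$

**The tree.** A *connector* is an instance with an upper and a lower terminal, in which the lower terminal reaches the upper one with probability at most $1/4$. Let $b$ be its number of nodes other than the upper terminal. Replace each edge of a complete binary tree of depth $d\ge1$ by a copy of the connector.

**Lemma 9 (Small Reverse Reachable Sets).** *Every node $v$ of this instance has $\mathbb E|R_v|\le4db$.*

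*Proof.* Choose a root-to-leaf chain of connectors that contains $v$. It has $1+db$ nodes, and $d$ side trees hang from it. Level $i\ge0$ of a side tree has at most $2^i$ connectors. A node in one of them reaches $v$ only if the $i$ connectors above it all transmit upward, which has probability at most $4^{-i}$. So each side tree contributes at most $2b$ nodes in expectation. The total is at most $1+3db\le4db$. ∎

*Proof of Theorem 3.* Section C.1 gives the upper bounds on $\Psi^+$ and $1/\Psi^-$. Equation (13) gives the matching bound for $1/\Psi^-$, and (14) gives the matching bound for $\Psi^+$ when $\lambda$ is bounded.

Let $\lambda>12$. As connector, use a path of $b=\lceil2/\varepsilon\rceil\le3/\varepsilon$ edges, with probability 1 downward and $1-\varepsilon$ upward. It transmits upward with probability at most $e^{-2}<1/4$.

Let $d$ be the largest integer with $b2^{d+1}\le n$, and add isolated nodes to reach $n$. Then $1\le d\le\log_2\lambda$ and $2^d>\lambda/12$. The root $u$ always reaches all nodes of the tree, of which there are at least $b2^d$. By Jensen's inequality and Lemma 9,
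$$\psi_u\ge\frac{b2^d}{4db}\ge\frac{\lambda}{48\log_2\lambda}.$$
Together with (14), this proves the theorem. ∎

*Proof of Proposition 1.* As connector, use $w=\lceil p^{-\ell}\ln(2d)\rceil$ parallel paths of length $\ell\ge2$. Give each edge probability $p$ downward and $(1-\varepsilon)p$ upward.

Downward transmission fails with probability at most $e^{-wp^\ell}\le1/(2d)$. Upward transmission has probability at most $(\ln(2d)+1)(1-\varepsilon)^\ell$. This is at most $1/4$ for some $\ell=O(\log\log d)$, and then $b=(\log d)^{O(1)}$.

The root $u$ reaches each leaf $v$ with probability at least $1/2$. By Cauchy–Schwarz and Lemma 9,
$$\mathbb E\left[\frac{\mathbb I\{u\in R_v\}}{|R_v|}\right]\ge\frac{\Pr(u\in R_v)^2}{\mathbb E|R_v|}\ge\frac1{16db}.$$
There are $2^d$ leaves, and $2^d\le n\le b2^{d+1}$. Hence $\psi_u\ge n/(32db^2)$, as required. ∎

*Proof of Corollary 1.* Part (a) follows from Theorem 3. Part (b) follows from Theorem 1 with $m=\lfloor1/\varepsilon\rfloor$, since $\varepsilon$-symmetry implies $|p_{x,y}-p_{y,x}|\le\varepsilon$.

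For (c), let $k=\lceil1/\varepsilon\rceil$ and take $\lfloor n/k\rfloor$ disjoint copies of the $k$-node path above. Reorientation leaves a given copy unchanged with probability $2^{-(k-1)}\ge n^{-1/4}$. So some copy is unchanged with probability $1-o(1)$. Since $1\le\varepsilon k\le3/2$, equation (13) shows that its last node has centrality at most $1-(1-\varepsilon)^k\le1-e^{-3}$. ∎
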